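# Depth Creates a Data-Free Universal Subspace for the Updates of Wide Gaussian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Kaushik et al. (2025) conjectured that models of one architecture share low-dimensional weight subspaces whatever their task or domain, and asked whether these subspaces can be found without large amounts of data. We construct such a subspace from the initial weights alone and prove that its dimension has the optimal order.

The network is fully connected, with depth $L$ and width $n\to\infty$. All models start from one Gaussian initialization, and the activation is the identity plus a smooth even term of size $L^{-1/2}$. Training may use $o(n)$ adaptively chosen examples from any domain, with a bounded total update at the maximal-update (feature-learning) scale. The update of layer $l$ is then approximated, in both weights and outputs, by a matrix whose rows and columns lie in fixed subspaces of dimensions $O(n/l)$ and $O(n/(L+1-l))$. The constants do not depend on the depth, so the subspace occupies a fraction $O(L^{-2}\log L)$ of the weight dimensions.

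We also prove weaker versions for standard ReLU and tanh networks in the lazy regime, and for weakly nonlinear networks of finite width with unlimited data.

## 1 Introduction

We prove that depth can confine gradient training to a small subspace of weight space that is fixed before any data are seen. Kaushik et al. (2025) decomposed the weights of more than a thousand models and found layer-wise subspaces shared across unrelated tasks. Their main theorem concerns the estimation of such a subspace and does not assert that one exists. Their sufficient condition for agreement between models assumes a common data distribution, and assumes that training selects the top eigenspace of each layer's input covariance. This leaves open why models trained on *different* domains should share a subspace, how large it must be, and whether it can be computed without data.

Earlier theory addresses neighbouring questions. Training subspaces have been identified for deep linear networks (Yaras et al., 2023) and two-layer smooth networks (Xu et al., 2026). They are built from the first gradient, so they change with the task. Deep random Jacobians are known to have few large singular values (Pennington et al., 2017; Haas et al., 2026). However, the Jacobian of a nonlinear network changes with the input and with training, and training correlates the signals with the random weights. Some mechanism involving the architecture is needed: in a one-layer linear model, the update can point in any direction.

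Our analysis identifies such a mechanism for the weakly nonlinear networks of Assumption 3.2. Throughout a training run of bounded budget, a short window of consecutive layers acts on the signals almost as the product of its *initial* matrices does. The window may be a fixed fraction of the depth. A product of $m$ Gaussian matrices concentrates its output in about $n/m$ directions, and these directions do not depend on the data.

Section 2 gives the construction, Section 3 the main theorems, and Section 4 results for other networks. Section 5 discusses consequences. Proofs are in Appendix A, and related work and limitations are in Appendix B. Our contributions are:

1. An explicit data-free subspace for wide, weakly nonlinear Gaussian networks. It approximates the update, and preserves the outputs, of any gradient run with bounded budget and $o(n)$ examples (Theorem 3.5).
2. A matching lower bound, for every layer, against all linear subspaces (Theorem 3.6).
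3. An energy inequality that controls forward and backward signals during such training, uniformly in the depth (Lemmas 3.4 and A.4).

## 2 Data-Free Subspace Analysis

**Notation.** For $u,u'\in\mathbb R^n$, write $\langle u,u'\rangle=u^\top u'/n$, $|u|=\langle u,u\rangle^{1/2}$ and $u\otimes u'=uu'^\top/n$. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. All three equal $|u||u'|$ on $u\otimes u'$. The orthogonal projector onto a subspace $E$ is $P_E$.

**Network.** Let $W_1,\dots,W_L$ be independent $n\times n$ matrices with i.i.d. $N(0,1/n)$ entries, and let $\Delta=(\Delta_l)$ be the update. A *pass* takes an input $x$ and a readout vector $v$ with $|x|,|v|\le1$. It sets $h_0=x$ and $\delta_L=v$, and computes, for $1\le l\le L-1$,
$$
z_l=(W_l+\Delta_l)h_{l-1},\quad h_l=\phi(z_l),\qquad
y_l=(W_{l+1}+\Delta_{l+1})^\top\delta_{l+1},\quad \delta_l=\phi'(z_l)\odot y_l .
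$$
The output and its gradient are
$$
f_\Delta(x,v)=\sqrt L\,\langle y_{L-1},h_{L-1}\rangle,\qquad \nabla_{\Delta_l}f=\sqrt L\;\delta_l\otimes h_{l-1}.
$$
Different vectors $v$ represent different classes or task-specific heads. Inputs of smaller dimension are padded with zeros.

**Algorithm 1 (data-free shared subspace).** The inputs are $W_1,\dots,W_L$ and $\varepsilon\in(0,\frac12]$.

1. Let $\chi(t)=\min\{1,\max\{0,t-1\}\}$. For a product $M$ of $m\ge1$ layers, set
$$S(M)=\chi\big(MM^\top/(2\varepsilon^4m)\big).$$
For an empty product, set $S=I$.
2. For each $l$, let $m=\min\{\lfloor\varepsilon^2L\rfloor,\,l-2\}_+$ and $m'=\min\{\lfloor\varepsilon^2L\rfloor,\,L-1-l\}_+$. Set
$$S_l^{\rm in}=S(W_{l-1}\cdots W_{l-m}),\qquad S_l^{\rm out}=S(W_{l+1}^\top\cdots W_{l+m'}^\top).$$
3. Return $V_l=\operatorname{range}S_l^{\rm in}$ and $U_l=\operatorname{range}S_l^{\rm out}$.

An update is compressed to $\widehat\Delta_l=S_l^{\rm out}\Delta_lS_l^{\rm in}\in U_l\otimes V_l$. The matrix $S(M)$ is a smoothed projector onto the top left singular vectors of $M$. The result has the same form as the order-2 HOSVD of Kaushik et al.: two shared factors and a model-specific core.

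## 3 Universality and Optimality of the Subspace

**Setup.** Except in Lemma 3.3 and Theorem 4.2, we let $n\to\infty$ with all other parameters fixed. "With high probability" (w.h.p.) means with probability tending to one. Constants $C,c>0$ depend only on the parameters $K$ and $R$ below, and $C_0$ is absolute. None of them depends on $L$. We write $C_\varepsilon=C_0\varepsilon^{-2}\log(1/\varepsilon)$.

**Definition 3.1 (Runs).** A *run* is a sequence of $q=o(n)$ passes. The triple $(x^t,v^t,\Delta^t)$ of pass $t$ is any measurable function of the vectors computed in earlier passes and of randomness independent of $W$. The run has *budget* $R$ if, for every $t$,
$$\sum_l\|\Delta_l^t\|^2\le R^2/L^2.\tag{1}$$
It is a *gradient run* of budget $R$ if, in addition,
$$\Delta_l^t=L^{-3/2}\sum_{s<t}\alpha_l^{s,t}\,\delta_l^s\otimes h_{l-1}^s,\qquad \sum_{s<t}|\alpha_l^{s,t}|\le R.\tag{2}$$

For example, take minibatch SGD on a loss that is 1-Lipschitz in the output. Use step sizes $\eta_t/L^2$ with $\sum_t\eta_t\le R$, and clip gradients at their natural norm $L$. This is a gradient run of budget $R$ for any data and labels. Test examples can be appended as further passes.

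The per-layer size $L^{-3/2}$ is the maximal-update scale. Jelassi et al. (2023) derived it, for ReLU networks, as the scale at which one step changes the hidden features by order one.

**Assumption 3.2 (Shaped activation).** The activation is $\phi(z)=z+\psi(z)$, where $\psi$ is even and $C^2$, $\psi(0)=0$, and $|\psi'|,|\psi''|\le\kappa$ for some $\kappa\le\min\{1,K/\sqrt L\}$.

Examples are $(1-a)z+2a\sigma(z)$ with $a\asymp L^{-1/2}$, where $\sigma$ is GELU, SiLU, or softplus minus $\log2$. This is the scaling used in activation shaping (Martens et al., 2021; Li et al., 2022). Each layer is weakly nonlinear, but the $L$ layers together have a nonlinear effect of order one.

The main theorem rests on two facts. The first concerns products of the initial matrices. We include skip connections for use in Section 4; the present setting is $\lambda=1$.

**Lemma 3.3 (Spectral decay of products).** Let $0<\lambda\le1$, $A_i=\sqrt{1-\lambda^2}\,I+\lambda W_i$, $M=A_m\cdots A_1$ and $\tau=\lambda^2m$. For each $k\le n$, with probability at least $1-e^{-k}$,
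$$\sigma_k(M)^2\le \frac{e^2n}{k}\,e^{-\tau(k-1)/(2n)}.\tag{3}$$
If $\max\{1,\tau\}\le\tau'\le n$, then $\|M\|\le C_0\sqrt{\tau'}$ with probability at least $1-2\tau'e^{-n/\tau'}$.

The second says that training does not destroy the action of these products.

**Lemma 3.4 (Windows stay linear during training).** Under Assumption 3.2, consider a run of budget $R$. W.h.p., every pass satisfies $|h_l|,|\delta_l|\le C$ in every layer. Moreover, for all $1\le j<l\le L-1$,
$$|h_l-W_l\cdots W_{j+1}z_j|+|\delta_j-W_{j+1}^\top\cdots W_l^\top y_l|\le C\sqrt{(l-j)/L}.$$

**Theorem 3.5 (Data-free universal subspace).** Under Assumption 3.2, fix $\varepsilon\in(0,\frac12]$ and $\gamma>0$, and consider any run of budget $R$. W.h.p. the following hold for all layers and all passes.

(a) $\dim V_l\le C_\varepsilon\, n/l$ and $\dim U_l\le C_\varepsilon\, n/(L+1-l)$.

(b) $|h_{l-1}-S_l^{\rm in}h_{l-1}|+|\delta_l-S_l^{\rm out}\delta_l|\le C\varepsilon$.

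(c) For a gradient run,
$$\|\Delta_l-\widehat\Delta_l\|_*\le C\varepsilon L^{-3/2},\qquad |f_{\widehat\Delta}(x,v)-f_\Delta(x,v)|\le C\varepsilon .$$

(d) For a gradient run, at any pass with $|f_\Delta(x,v)-f_0(x,v)|\ge\gamma$,
$$\sum_l\|\Delta_l-\widehat\Delta_l\|_F^2\le C(\varepsilon/\gamma)^2\sum_l\|\Delta_l\|_F^2 .$$

Part (d) is the explained-variance form of the hypothesis. It applies as soon as training has changed one prediction by a fixed amount. By (a), the total dimension is $O(C_\varepsilon^2n^2L^{-1}\log L)$, out of $n^2L$ parameters.

The theorem holds for every sequence of runs, so for given $q(n)$ its failure probability tends to zero uniformly over runs. Hence, in a collection of any number of models trained from the same $W$, the expected fraction of exceptions tends to zero.

**Theorem 3.6 (Optimality).** Under Assumption 3.2, there is $c=c(K)>0$ with the following property. Draw $x$ and $v$ uniformly from $\{|u|=1\}$, independently of each other and of $W$. Let $X=\delta_l\otimes h_{l-1}$ be the direction of the first gradient step in layer $l$. Let $\mathcal S$ be any linear space of matrices chosen as a function of $W$, with
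$$\dim\mathcal S\le \frac{c\,n^2}{l(L+1-l)}.$$
Then w.h.p. $\operatorname{dist}_F(X,\mathcal S)\ge c\|X\|_F$.

The same relative lower bound holds for $h_{l-1}$ against subspaces of dimension at most $cn/l$, and for $\delta_l$ against subspaces of dimension at most $cn/(L+1-l)$.

**Why does the subspace survive training?** A window of $m$ layers can amplify a perturbation by $\sqrt m$. If all $m$ nonlinear terms were amplified in this way, only windows of length $L^{1/3}$ would stay linear. At initialization, these terms are orthogonal to one another and are not amplified. Training creates the correlations that permit amplification. The proof shows that whenever the forward signal acquires a non-Gaussian part, it uses up some of its correlation with the backward pass. The squared sizes of these parts are therefore summable over the layers.

## 4 Results across Activations, Architectures, and Training Regimes

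**Standard activations.** Shaping is not needed when the weights move little.

**Theorem 4.1 (ReLU and tanh in the lazy regime).** Let $\phi(z)=\sqrt2\max\{z,0\}$ or $\phi=\tanh$, and let $\varepsilon\in(0,\frac12]$. For $2\le l\le L-1$ there are subspaces $V_l,U_l$, determined by $W$, $\phi$ and $\varepsilon$, with the following property. Consider any run with $|x^t|=|v^t|=1$ and with $\max_{l,t}\|\Delta_l^t\|$ bounded by a deterministic sequence tending to zero. W.h.p.,
$$\dim V_l\le C_\varepsilon n/l,\qquad \dim U_l\le C_\varepsilon n/\min\{l,L-l\},$$
and every pass satisfies
$$\operatorname{dist}(h_{l-1},V_l)\le C_0\varepsilon|h_{l-1}|,\qquad \operatorname{dist}(\delta_l,U_l)\le C_0\varepsilon|\delta_l| .$$

Thus every per-example gradient lies in $U_l\otimes V_l$ up to relative error $2C_0\varepsilon$.

**Finite width and unlimited data.** At the cost of a larger dimension, one event covers all inputs at once.

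**Theorem 4.2 (All inputs at once).** Let $A_1,\dots,A_L$ be as in Lemma 3.3. Let $\varepsilon\in(0,1]$, and choose $m\le L$ with $1\le\tau=\lambda^2m\le n$. For $l\ge m$, let $E_l$ be spanned by the top
$$k=\min\Big\{n,\ \Big\lceil \frac{2n}{\tau}\log\frac{e^2\tau}{\varepsilon^2}\Big\rceil\Big\}$$
left singular vectors of $A_l\cdots A_{l-m+1}$. With probability at least $1-3\tau L^2e^{-n/\tau}$, every sequence obeying $|h_i-A_ih_{i-1}|\le\kappa|h_{i-1}|$ for all $i$ satisfies, for all $l\ge m$,
$$\operatorname{dist}(h_l,E_l)\le\big(\varepsilon+C_0\kappa m\sqrt\tau\big)\max_{l-m\le i<l}|h_i|.$$

Take $\lambda=1$, $\kappa=O(L^{-1/2})$, and $m$ a small multiple of $L^{1/3}$. For fixed accuracy, the dimension is then $O(nL^{-1/3}\log L)$. On the event $\max_l\|W_l\|\le3$, this covers the forward pass of Section 3 for all updates with $\|\Delta_l\|=O(L^{-1/2})$. By transposition it also covers the backward pass. Neither evenness nor a bound on $\psi''$ is needed.

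## 5 Discussion

For the networks of Section 3, the universal subspace can be written down before training. Its dimension has a definite profile: the input side narrows as $n/l$, and the output side as $n/(L+1-l)$. No assumption of shared data statistics or spectral selection is used.

This kind of universality has a cost. Let $h$ be any Lipschitz feature map of a standard Gaussian input in $\mathbb R^n$, and let $P$ be a projector of rank $k$. The Gaussian Poincaré inequality gives
$$\mathbb E|P(h-\mathbb Eh)|^2\le (k/n)\,\mathbb E\|\nabla h\|^2 .$$
A subspace of dimension $n/L$ can therefore hold a constant amount of feature variance only if the Jacobian has root-mean-square operator norm at least of order $\sqrt L$. Kaushik et al. ask whether networks can be designed to avoid a common subspace. For centered features of constant variance on such inputs, it suffices to keep the Jacobian bounded.

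## Appendix A Theoretical Analysis

We use Gaussian and spherical concentration, and two standard facts about an $n\times Q$ standard Gaussian matrix $Z$ with $Q=o(n)$ (Vershynin, 2018). First, w.h.p. all singular values of $Z/\sqrt n$ are $1+o(1)$. Second, for a fixed matrix $X$,
$$\Pr\big(\|XZ\|>\|X\|_F+\|X\|(\sqrt Q+t)\big)\le e^{-t^2/2}.\tag{4}$$

### A.1 Products of Gaussian matrices

*Proof of Lemma 3.3.* Vector norms are Euclidean in this proof. Let $X$ have orthonormal columns $x_1,\dots,x_k$, independent of $W_i$. The vectors $g_j=W_ix_j$ are i.i.d. $N(0,I/n)$, and
$$\det(X^\top A_i^\top A_iX)=\Big\|\bigwedge_{j}\big(\sqrt{1-\lambda^2}\,x_j+\lambda g_j\big)\Big\|^2 .$$
Expand the wedge product. Cross terms have mean zero, by the sign symmetry of each $g_j$. A wedge of $s$ of the $g_j$ with the other $k-s$ of the $x_j$ has expected squared norm
$$\prod_{r=1}^s\frac{n-k+r}{n}\le\Big(1-\frac{k-1}{2n}\Big)^s,$$
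by Gram–Schmidt and the AM–GM inequality. The expected determinant is therefore at most $(1-\lambda^2(k-1)/(2n))^k$.

Iterate over the factors, and sum over the $\binom nk$ coordinate frames. The sum of the principal $k\times k$ minors of $M^\top M$ is at least $\sigma_k(M)^{2k}$. Hence
$$\mathbb E\,\sigma_k(M)^{2k}\le(en/k)^ke^{-\tau k(k-1)/(2n)},$$
and Markov's inequality gives (3).

For a unit vector $u$, the norm $\|A_iu\|$ has mean at most one and is a $\lambda/\sqrt n$-Lipschitz function of a standard Gaussian vector. So
$$\mathbb E\|A_iu\|^{2p}\le\mathbb Ee^{2p(\|A_iu\|-1)}\le e^{2p^2\lambda^2/n}.$$
Taking $p=n/\tau'$ gives $\Pr(\|Mu\|>e^4)\le e^{-6p}$.

Split the coordinates into at most $2\tau'$ blocks of size at most $2p$. The unit sphere of each block has a $\frac12$-net of size at most $5^{2p}$. Outside an event of probability $2\tau'e^{-p}$, the matrix $M$ has norm at most $2e^4$ on every block. Then $\|M\|\le2e^4\sqrt{2\tau'}$. ∎

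**Corollary A.1.** Fix $m\ge1$. Suppose that $M$ obeys the probability bound (3) with $\tau=m$, and let $S=S(M)$. Let $E$ be the column span of an $n\times Q$ standard Gaussian matrix independent of $M$, with $Q=o(n)$. W.h.p. $\operatorname{rank}S\le k_0:=\lceil8n\log(1/\varepsilon)/m\rceil$, and for all $u$,
$$|(I-S)Mu|\le C_0\varepsilon|u|+2\varepsilon^2\sqrt m\,\operatorname{dist}(u,E).\tag{5}$$

*Proof.* W.h.p. (3) holds for all $k>k_0$. For these $k$ it gives
$$\sigma_k^2\le2\varepsilon^4m\,e^{-m(k-1-k_0)/(2n)},$$
which proves the rank bound. By the definition of $\chi$, we have $\|(I-S)M\|^2\le4\varepsilon^4m$. Summing separately over $k\le k_0$ and $k>k_0$ gives
$$\|(I-S)M\|_F^2/n\le32\varepsilon^4\log(1/\varepsilon)+8\varepsilon^4+o(1)\le C_0\varepsilon^2 .$$
Apply (4) with $X=(I-S)M$ to the component $P_Eu$. Apply the operator norm bound to $u-P_Eu$. ∎

### A.2 Conditioning on an adaptive computation

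A *procedure* computes at most $Q=o(n)$ matrix–vector products with $W_1,\dots,W_{L-1}$ and $W_2^\top,\dots,W_L^\top$. Each vector may depend on earlier answers and on independent randomness. A run is a procedure. It remains one if we append a bounded number of products per pass.

From now on, except in the proof of Theorem 4.2, we work on the event $\max_l\|W_l\|\le3$, which holds w.h.p. All vectors in our procedures then have norms bounded independently of $n$. We call these the *crude bounds*; they may depend on $L$. They make the $o(1)$ terms below uniform over passes.

**Lemma A.2.** Given a procedure, there are subspaces $F_l,B_l$ for $1\le l\le L-1$, defined on an enlarged probability space, with the following properties. Put $B_0=F_L=\{0\}$.

(i) They are the column spans of independent $n\times Q$ standard Gaussian matrices. The matrix for $F_l$ is independent of $(W_j)_{j\ne l}$. The matrix for $B_l$ is independent of $(W_j)_{j\ne l+1}$.

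(ii) There is a linear map $T_l$ from the span of the vectors multiplied by $W_l$ into $F_l$. W.h.p., uniformly over $u,u'$ of norm at most one in that span,
$$\langle T_lu,T_lu'\rangle=\langle u,u'\rangle+o(1),\qquad |W_lu-T_lu|\le|P_{B_{l-1}}u|+o(1).$$

(iii) Statement (ii) also holds for $W_{l+1}^\top$, with a map into $B_l$ and with $F_{l+1}$ in place of $B_{l-1}$.

*Proof.* Pad the procedure so that it makes exactly $Q$ linearly independent queries in each allowed direction. Dependent queries are answered by linearity.

Fix $W=W_l$. Let $e_a$ and $d_j$ be the Euclidean Gram–Schmidt orthonormalizations of the queries to $W$ and $W^\top$, respectively. One family is empty if $l\in\{1,L\}$. Write $j\prec a$ if $d_j$ is queried before $e_a$, and $a\prec j$ otherwise. Let $\Pi_a$ project onto $\operatorname{span}\{d_j:j\prec a\}$, and let $\Pi'_j$ project onto $\operatorname{span}\{e_a:a\prec j\}$. With auxiliary independent $N(0,I/n)$ vectors $\xi_a,\xi_j'$, define
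$$g_a=(I-\Pi_a)We_a+\Pi_a\xi_a,\qquad g'_j=(I-\Pi'_j)W^\top d_j+\Pi'_j\xi'_j .$$

Condition on the past and on all the other matrices. The block of $W$ orthogonal to the earlier left and right queries is still Gaussian with its original law. Each new $g_a$ or $g'_j$ is therefore conditionally $N(0,I/n)$. Taking $F_l=\operatorname{span}\{g_a\}$ and $B_{l-1}=\operatorname{span}\{g'_j\}$ gives (i).

If $j\prec a$, then $d_j^\top We_a=e_a^\top g'_j$. Consequently
$$We_a=g_a+\sum_jd_j\,(e_a^\top g'_j)-\sum_jd_jN_{ja},\qquad
N_{ja}=\begin{cases}d_j^\top g_a,&j\prec a,\\ e_a^\top g'_j,&a\prec j.\end{cases}$$
For fixed Euclidean unit vectors $b,b'\in\mathbb R^Q$, the quantity $b^\top Nb'$ is a martingale sum of conditionally Gaussian increments. Their total conditional variance is at most $2/n$. A union bound over two $\frac14$-nets, each of size at most $9^Q$, gives $\|N\|=o(1)$ w.h.p.

Set $T_le_a=g_a$. The matrices with columns $g_a$ and $g'_j$ have singular values $1+o(1)$. So $T_l$ is an approximate isometry, and
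$$\Big|\sum_jd_j(u^\top g'_j)\Big|\le(1+o(1))|P_{B_{l-1}}u|.$$
This proves (ii), and (iii) is symmetric. ∎

Put $G_l=F_l+B_l$. For a vector $u$ in layer $l$, write $\nu(u)=\operatorname{dist}(u,G_l)$.

**Lemma A.3.** W.h.p. the following hold uniformly over vectors of bounded norm.

(i) The spaces $F_l$ and $B_l$ are orthogonal up to $o(1)$. For $g_1,\dots,g_4\in G_l$, the empirical law of the $n$ rows of $(g_1,\dots,g_4)$ is within $o(1)$, in Wasserstein-2 distance, of the centered Gaussian with covariance $(\langle g_a,g_b\rangle)_{a,b}$.

(ii) Under Assumption 3.2,
$$|P_{G_l}\psi(z)|\le\kappa\nu(z)+o(1),\qquad |P_{G_l}(\psi'(z)\odot y)|\le\kappa\nu(y)+2\kappa\nu(z)|y|+o(1).$$

*Proof.* (i) The space $G_l$ is the range of an $n\times2Q$ standard Gaussian matrix $Z$, and $Z^\top Z/n=I+o(1)$ in operator norm. This gives the orthogonality.

Fix a $2Q\times4$ matrix $A$ of bounded norm. The distance between the empirical row law of $ZA$ and $N(0,A^\top A)$ has mean $o(1)$, uniformly in $A$. It is an $O(n^{-1/2})$-Lipschitz function of $Z$, so it exceeds a fixed $\eta>0$ with probability $e^{-\Omega(n)}$. It is also $O(1)$-Lipschitz in $A$ when $\|Z\|\le2\sqrt n$. An $\eta$-net of such matrices $A$ has size $e^{o(n)}$, and a union bound finishes the proof.

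(ii) By (i), coordinate averages of continuous functions of quadratic growth approach their Gaussian expectations uniformly. Let $g=P_{G_l}z$ and $g'=P_{G_l}y$, and let $g''\in G_l$ have norm one. Both $\langle g'',\psi(g)\rangle$ and $\langle g'',\psi'(g)\odot g'\rangle$ are averages of odd functions, so both are $o(1)$. The first claim now follows from $|\psi(z)-\psi(g)|\le\kappa\nu(z)$.

For the second claim, replacing $y$ by $g'$ costs at most $\kappa\nu(y)$. Coordinatewise, $|\psi'(z_i)-\psi'(g_i)|\le\kappa\min\{|z_i-g_i|,2\}$. Put $\pi_i=|g'_ig''_i|$. For any $H>0$, replacing $z$ by $g$ therefore costs at most
$$\kappa\nu(z)\,|\min\{\pi,H\}|+\frac{2\kappa}n\sum_i(\pi_i-H)_+ .$$
By (i), the first term is at most $\sqrt3\,\kappa\nu(z)|y|+o(1)$. The second tends to zero uniformly as $n\to\infty$ and then $H\to\infty$. ∎

### A.3 The energy inequality

**Lemma A.4.** Work on the events of Lemmas A.2 and A.3, with $\kappa\le\min\{1,K/\sqrt L\}$. Let $0\le j<l\le L-1$. For $j<i\le l$, suppose that $u_{i-1}$ lies in the span of the vectors multiplied by $W_i$, and that
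$$s_i=W_iu_{i-1}+r_i,\quad u_i=s_i+e_i,\quad |e_i|\le\kappa|s_i|+a_i,\quad |P_{G_i}e_i|\le\kappa\nu(s_i)+c_i .$$
Assume that all norms are bounded independently of $n$. Put $b=|P_{B_j}u_j|+\sum_i(|r_i|+c_i)$. Then, up to $o(1)$ and with $C=C(K)$,
$$\max_i\operatorname{dist}(s_i,F_i)+\Big(\sum_i\nu(s_i)^2\Big)^{1/2}\le Cb,\tag{6}$$
$$|u_l|\le C\Big(|u_j|+\Big(\sum_ia_i^2\Big)^{1/2}+\sqrt{l-j}\;b\Big).\tag{7}$$
The same holds for sequences running down through the transposes, with $F$ and $B$ exchanged.

*Proof.* There are at most $L$ steps, so we may suppress $o(1)$ terms. Let $t_i=|P_{B_i}u_i|$ and $w_i=s_i-T_iu_{i-1}$. Let $p_i,\beta_i,\nu_i$ be the norms of the components of $w_i$ in $F_i$, $B_i$ and $G_i^\perp$. Since $T_iu_{i-1}\in F_i$, we have $\nu_i=\nu(s_i)$ and
$$p_i^2+\beta_i^2+\nu_i^2=|w_i|^2,\qquad |w_i|\le t_{i-1}+|r_i|,\qquad t_i\le\beta_i+\kappa\nu_i+c_i .$$

Define the energy by
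$$\mathcal E_i^2=t_i^2+\tfrac12\sum_{j<k\le i}(p_k^2+\nu_k^2).$$
Cauchy–Schwarz gives $(\beta_i+\kappa\nu_i)^2\le(1+2\kappa^2)(\beta_i^2+\nu_i^2/2)$. With the triangle inequality, this yields
$$
\mathcal E_i\le c_i+(1+\kappa^2)\Big(|w_i|^2+\tfrac12\sum_{j<k<i}(p_k^2+\nu_k^2)\Big)^{1/2}
\le c_i+(1+\kappa^2)(\mathcal E_{i-1}+|r_i|).
$$
Since $\kappa^2L\le K^2$, we obtain $\mathcal E_i\le e^{K^2}b$. Therefore
$$\max_i|w_i|\le Cb,\qquad\sum_i(p_i^2+\nu_i^2)\le Cb^2,\tag{8}$$
and (6) follows.

For (7), put $\mu_i=|P_{G_i}s_i|$, so that $\mu_i\le p_i+(|u_{i-1}|^2+\beta_i^2)^{1/2}$. The component of $u_i$ in $G_i$ has norm at most $\mu_i+\kappa\nu_i+c_i$. Its component in $G_i^\perp$ has norm at most $\kappa\mu_i+a_i+2\nu_i$. Hence
$$|u_i|\le(1+\kappa^2)\Big[\big(|u_{i-1}|^2+\beta_i^2+2a_i^2\big)^{1/2}+p_i+3\nu_i+c_i\Big].$$
By induction,
$$|u_l|\le e^{K^2}\Big[\Big(|u_j|^2+\sum_i(\beta_i^2+2a_i^2)\Big)^{1/2}+\sum_i(p_i+3\nu_i+c_i)\Big].$$
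By (8) and Cauchy–Schwarz, both $(\sum_i\beta_i^2)^{1/2}$ and $\sum_i(p_i+3\nu_i)$ are at most $C\sqrt{l-j}\,b$. This proves (7). ∎

### A.4 Proof of Lemma 3.4

Append to the run all the products that appear in the lemma. Apply Lemmas A.2 and A.3 to the resulting procedure, and fix a pass. Since $L$ is fixed, $o(1)$ errors can be absorbed into the bounds below.

**(i) Forward pass.** Use Lemma A.4 with $j=0$, $u_i=h_i$, $s_i=z_i$, $r_i=\Delta_ih_{i-1}$ and $e_i=\psi(z_i)$. By Lemma A.3(ii), we may take $a_i=0$ and $c_i=o(1)$. As $B_0=\{0\}$, inequality (7) gives
$$|h_l|\le C\Big(1+\sqrt L\sum_{i\le l}\|\Delta_i\||h_{i-1}|\Big).$$
By (1), $\sqrt L\sum_i\|\Delta_i\|\le R$. The discrete Gronwall inequality gives $|h_l|\le C$, and so $|z_l|\le C$. Thus $b\le C/\sqrt L$, and (6) gives
$$\operatorname{dist}(z_l,F_l)\le C/\sqrt L,\qquad\sum_l\nu(z_l)^2\le C/L.\tag{9}$$

**(ii) Backward pass.** Let $\rho_i=\|\Delta_i\|+\|\Delta_{i+1}\|+\kappa\nu(z_i)$. By (1) and (9), $\sum_i\rho_i^2\le C/L^2$.

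Apply Lemma A.4 downward from layer $L$, where $F_L=\{0\}$. Take $u_i=\delta_i$, $s_i=y_i$, $r_i=\Delta_{i+1}^\top\delta_{i+1}$ and $e_i=\psi'(z_i)\odot y_i$. Lemma A.3(ii) allows $a_i=0$ and $c_i=2\kappa\nu(z_i)|y_i|+o(1)$. Since $|y_i|\le(3+R)|\delta_{i+1}|$, we have $|r_i|+c_i\le C\rho_i|\delta_{i+1}|+o(1)$. The Gronwall argument of step (i) now gives $|\delta_l|,|y_l|\le C$ and
$$\operatorname{dist}(y_l,B_l)\le C/\sqrt L,\qquad\sum_l\nu(y_l)^2\le C/L.\tag{10}$$

Add $\kappa\nu(y_i)$ to $\rho_i$. We still have $\sum_i\rho_i^2\le C/L^2$. Both $\psi(z_i)$ and $\psi'(z_i)\odot y_i$ have norm at most $C\kappa$, and their projections onto $G_i$ have norm at most $C\rho_i+o(1)$.

**(iii) Windows.** Let $m=l-j$ and $u_i=h_i-W_i\cdots W_{j+1}z_j$. Then $u_j=\psi(z_j)$ and
$$u_i=W_iu_{i-1}+\Delta_ih_{i-1}+\psi(z_i).$$
Apply Lemma A.4 with $a_i=C\kappa$ and $c_i=C\rho_i+o(1)$. Here
$$b\le C\sum_{i=j}^l\rho_i+o(1)\le C\sqrt m/L .$$
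By (7), $|u_l|\le C(\kappa\sqrt m+m/L)\le C\sqrt{m/L}$. The backward estimate follows in the same way from $u_i=\delta_i-W_{i+1}^\top\cdots W_l^\top y_l$. ∎

### A.5 Proof of Theorem 3.5

**(a)** If the input-side window is nonempty, its length is at least $\varepsilon^2l/3$, and Corollary A.1 gives the bound. If it is empty, then $l\le2$ or $L<\varepsilon^{-2}$, and the stated bound is at least $n$. The output side is symmetric.

**(b)** An empty window gives zero error. Otherwise let $M=W_{l-1}\cdots W_{j+1}$, where $j=l-1-m\ge1$. Lemma 3.4 gives $|h_{l-1}-Mz_j|\le C\varepsilon$. By Lemma A.2(i), $F_j$ is independent of $M$. So (5) and (9) give $|(I-S_l^{\rm in})Mz_j|\le C\varepsilon$. Adding these bounds proves the claim for $h_{l-1}$. For $\delta_l$, use $B_{l+m'}$ and (10).

**(c)** The nuclear norm bound follows from (2), part (b), and $|h_{l-1}|,|\delta_l|\le C$.

For the outputs, we must control passes between $\Delta$ and $\widehat\Delta$. Choose a polynomial with values in $[0,1]$ that is within $\eta$ of $\chi$ on $[0,9^L/\varepsilon^4]$. Define $\widetilde\Delta$ as we defined $\widehat\Delta$, with this polynomial in place of $\chi$. By the crude bounds, we can fix $\eta>0$, independent of $n$, so that
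$$\|\widetilde\Delta_l-\widehat\Delta_l\|\le\varepsilon L^{-3/2},\qquad|f_{\widetilde\Delta}-f_{\widehat\Delta}|\le\varepsilon.$$
Multiplication by $\widetilde\Delta_l$ or its transpose takes a bounded number of products with $W_2,\dots,W_{L-1}$ and their transposes.

Draw $\theta$ uniformly from $[0,1]$. For each pass of the run, append a pass at $\Delta^\theta=(1-\theta)\Delta+\theta\widetilde\Delta$. This is again a procedure. The update $\Delta^\theta$ satisfies (1), because $\|\widetilde\Delta_l\|\le\|\Delta_l\|$. Steps (i) and (ii) of A.4 use no other property of the update, so w.h.p. all appended passes have $|h_l|,|\delta_l|\le C$.

By Fubini's theorem and Markov's inequality, w.h.p. this holds for all $\theta$ outside a set of measure $o(1)$. Use the crude bounds on that set. Integrating the gradient formula gives
$$|f_{\widetilde\Delta}-f_\Delta|\le C\sqrt L\sum_l\|\widetilde\Delta_l-\Delta_l\|+o(1)\le C\varepsilon .$$

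**(d)** The same argument along the path $\theta\Delta$ gives
$$\gamma\le C\sqrt L\sum_l\|\Delta_l\|+o(1)\le CL\Big(\sum_l\|\Delta_l\|_F^2\Big)^{1/2}+o(1).$$
Hence $\sum_l\|\Delta_l\|_F^2\ge c\gamma^2/L^2$. By (c), $\sum_l\|\Delta_l-\widehat\Delta_l\|_F^2\le C\varepsilon^2/L^2$. ∎

### A.6 Proof of Theorem 3.6

Take one pass at $\Delta=0$. Append the products $x_i=W_i\cdots W_1x$ and $v_i=W_{i+1}^\top\cdots W_L^\top v$ for $1\le i\le L-1$.

We claim that $z_i=T_ih_{i-1}+o(1)$ and $x_i=T_ix_{i-1}+o(1)$. This holds for $i=1$ because $B_0=\{0\}$. If it holds for $i$, then Lemma A.3 gives $P_{G_i}\psi(z_i)=o(1)$. Hence $P_{B_i}h_i$ and $P_{B_i}x_i$ are $o(1)$, and Lemma A.2 gives the claim for $i+1$. It follows that $|x_i|=1+o(1)$ and
$$\langle h_i,x_i\rangle=\langle z_i,x_i\rangle+o(1)=\langle h_{i-1},x_{i-1}\rangle+o(1)=1+o(1).$$
The same induction downward uses $\nu(z_i)=o(1)$ and the second bound in Lemma A.3(ii). It gives $|v_i|=1+o(1)$ and $\langle\delta_i,v_i\rangle=1+o(1)$.

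Write $x_{l-1}=Mx$ and $v_l=M'v$, where an empty product is the identity. Put $Y=v_l\otimes x_{l-1}$. Then $\operatorname{tr}(X^\top Y)=1+o(1)$, $\|Y\|_F=1+o(1)$ and $\|X\|_F\le C$. Therefore
$$1-o(1)\le\operatorname{dist}_F(X,\mathcal S)+C\|P_{\mathcal S}Y\|_F .$$
The matrix $v\otimes x$ has covariance $n^{-2}I$. So, by Lemma 3.3, w.h.p.
$$\mathbb E\big[\|P_{\mathcal S}Y\|_F^2\mid W\big]\le\frac{\dim\mathcal S}{n^2}\|M\|^2\|M'\|^2\le C_0\,\frac{l(L+1-l)\dim\mathcal S}{n^2}.$$
The norm $\|P_{\mathcal S}Y\|_F$ is Lipschitz in $x$ and in $v$, with constants independent of $n$. By concentration on the sphere, it exceeds its conditional mean by $o(1)$ w.h.p. For small $c$, we conclude that $\operatorname{dist}_F(X,\mathcal S)\ge\frac12\ge c\|X\|_F$.

The one-sided statements follow from the same argument with $(X,Y)$ replaced by $(h_{l-1},Mx)$ or $(\delta_l,M'v)$. ∎

### A.7 Proofs for Section 4

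*Proof of Theorem 4.1.* Append a reference forward pass $\bar z_i,\bar h_i$, with the all-ones input and $\Delta=0$. Put $\bar D_i=\operatorname{diag}\phi'(\bar z_i)$ for ReLU, with $\phi'(0)=0$, and $\bar D_i=I$ for tanh. Also append the comparison products defined below.

**(i) Gaussian structure.** By Lemma A.3(i), the coordinates of vectors in $F_i$ are asymptotically independent of those of vectors in $B_i$. The same holds for vectors within $o(1)$ of these spaces. If $z_i$ is within $o(1)$ of $F_i$, it follows that $P_{B_i}h_i=o(1)$. Hence $z_{i+1}=T_{i+1}h_i+o(1)$. Similarly, if $y_i$ is within $o(1)$ of $B_i$, then $P_{F_i}\delta_i=o(1)$.

By induction, all forward products lie within $o(1)$ of the spaces $F_i$, and all backward products lie within $o(1)$ of the spaces $B_i$. Each matrix multiplication preserves the inner products of the corresponding signals up to $o(1)$. The jump in the ReLU derivative causes no difficulty, because the limiting preactivations have variance one and put no mass at zero.

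**(ii) ReLU features.** Let $\theta_i$ be the angle between $z_i$ and $\bar z_i$. Up to $o(1)$, the arc-cosine formula (Cho and Saul, 2009) gives
$$\cos\theta_{i+1}-\cos\theta_i=(\sin\theta_i-\theta_i\cos\theta_i)/\pi .$$
The right side is at least $\theta_i^3/C_0$, and the left side is at most $\theta_i(\theta_i-\theta_{i+1})$. Hence $\theta_i\le C_0/i$. The angle between $h_{l-1}$ and $\bar h_{l-1}$ is $\theta_l+o(1)$. Take $V_l=\operatorname{span}\bar h_{l-1}$ if $l\ge1/\varepsilon$, and $V_l=\mathbb R^n$ otherwise.

**(iii) Tanh features.** Let $Z_i\sim N(0,\omega_i)$ be the limiting preactivation. Then $\omega_1=1$ and $\omega_{i+1}=\mathbb E\tanh^2Z_i\le\omega_i-\omega_i^2/C_0$, so $\omega_i\le C_0/i$.

Let $m=\lfloor\varepsilon^2(l-1)\rfloor$ and $j=l-1-m$. If $m=0$, take $V_l=\mathbb R^n$. Otherwise compare the forward signal with $W_i\cdots W_{j+1}z_j$. Each activation multiplies their cosine by the correlation of $Z_i$ and $\tanh Z_i$. By Stein's identity, this correlation is at least $\mathbb E\phi'(Z_i)\ge1-\omega_i$.

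The cosine between $h_{l-1}$ and $Mz_j$, where $M=W_{l-1}\cdots W_{j+1}$, is thus at least $1-C_0\varepsilon^2$. Also $|Mz_j|=|z_j|+o(1)$. Corollary A.1 with $E=F_j$ shows that $V_l=\operatorname{range}S(M)$ has the required properties.

**(iv) Backward signals.** Let $m=\min\{\lfloor\varepsilon^2l\rfloor,L-1-l\}$ and $j=l+m$. If $m=0$, take $U_l=\mathbb R^n$. Otherwise put
$$M'=W_{l+1}^\top\bar D_{l+1}\cdots W_j^\top\bar D_j .$$
Compare the true backward signal with the one obtained from $y_j$ using the gates $\bar D_i$. For ReLU, gate $i$ multiplies their cosine by $1-\theta_i/\pi$. For tanh, the factor is $\mathbb E\phi'(Z_i)/(\mathbb E\phi'(Z_i)^2)^{1/2}\ge1-\omega_i$. So the cosine between $\delta_l$ and $\bar D_lM'y_j$ is at least $1-C_0\varepsilon^2$, and $|\bar D_lM'y_j|=|y_j|+o(1)$.

The matrix $M'$ obeys (3) with $\tau=m$. For tanh this is Lemma 3.3. For ReLU, the Cauchy–Binet formula gives
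$$\det(X^\top W_i^\top\bar D_i^2W_iX)=\sum_{|J|=k}2^k\,\mathbf 1\{(W_i\bar h_{i-1})_r>0\text{ for all }r\in J\}\,\det\big((W_iX)_J\big)^2 .$$
Condition on the earlier layers, and flip the signs of the rows of $W_i$ independently. The squared minors do not change, and each indicator has mean at most $2^{-k}$. The expected determinant is therefore at most its ungated value, so the proof of (3) applies to $M'^\top$.

Finally, $M'$ depends only on $W_1,\dots,W_j$, so it is independent of $B_j$. Apply Corollary A.1 with $E=B_j$, and take $U_l=\bar D_l\operatorname{range}S(M')$. Since $\|\bar D_l\|\le\sqrt2$, the claim follows. ∎

*Proof of Theorem 4.2.* The case $k=n$ is trivial. Otherwise apply Lemma 3.3 with $\tau'=\tau$, and take a union bound. With the stated probability, every product of at most $m$ consecutive factors has norm at most $C_0\sqrt\tau$, and every product of exactly $m$ has $\sigma_{k+1}\le\varepsilon$.

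Writing $r_i=h_i-A_ih_{i-1}$, we have
$$h_l=A_l\cdots A_{l-m+1}h_{l-m}+\sum_{i=l-m+1}^lA_l\cdots A_{i+1}r_i .$$
The first term is within $\varepsilon|h_{l-m}|$ of $E_l$. Each of the other $m$ terms has norm at most $C_0\sqrt\tau\,\kappa|h_{i-1}|$. ∎

## Appendix B

### B.1 Related Work

Gur-Ari et al. (2018) observed that gradients concentrate in a small subspace during a single run. Yaras et al. (2023) and Xu et al. (2026) proved related statements for subspaces that depend on the task. Theorem 3.5 instead chooses the subspace before the task and its input distribution.

The spectra of Gaussian products are classical (Newman, 1986), and Hanin and Paouris (2021) study them non-asymptotically through exterior powers. Lemma 3.3 is an elementary estimate in that tradition. Its block decomposition follows Allen-Zhu et al. (2019), and the sign symmetry for ReLU gates follows Hanin and Nica (2020). Haas et al. (2026) prove spectral separation and singular-vector alignment for products with fixed gates, and treat training through an approximation. The angle and variance recursions in A.7 are standard in signal propagation (Hayou et al., 2019).

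Lemma A.2 is a form of the Gaussian conditioning method of Bolthausen (2014) and Bayati and Montanari (2011). Yang and Hu (2021) used this method for feature learning at fixed depth and a fixed number of steps. Li and Wei (2022) developed it for message passing with a growing number of iterations. Lemma A.3(i) is a uniform Gaussian-marginal statement of a known type (Bartl and Mendelson, 2022). To our knowledge, the new elements are the depth-uniform energy inequality and its consequence, a data-free subspace of optimal order that persists during training.

### B.2 Limitations and Future Work

The theorems concern updates from a common Gaussian initialization. They make no claim about independently initialized models or about the pretrained transformers measured by Kaushik et al. The sharp result takes $n\to\infty$ first, allows $o(n)$ passes, and requires Assumption 3.2. Its constants grow rapidly with $K$ and $R$, so it is informative at large depth. Parts (c) and (d) do not cover coordinatewise preconditioners such as Adam. The lower bound on the output side uses task-specific readouts.

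Two questions remain open. The first is whether dimension $O(n/L)$ persists in the middle layers with unlimited data, where Theorem 4.2 gives $O(nL^{-1/3}\log L)$. The second is whether Theorem 4.1 extends beyond the lazy regime.
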